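# Test Vectors for Symmetric Rank-One Updates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Short proofs are given of Wolkowicz's two characterizations of symmetric rank-one (SR1) updates. The setting is that of the original results: the dimension is $n\ge2$, the current Hessian approximation is positive definite, and the curvature condition holds. The first result says that an optimally conditioned, sized SR1 update is the unique minimizer of $\sigma(A)=\lambda_1(A)/\det(A)^{1/n}$ over all positive definite secant updates. We obtain it by comparing two Rayleigh quotients. The second says that the SR1 update, when it is defined and positive definite, is the unique solution of a maximum determinant problem. It follows from one identity between quadratic forms. The proofs use no existence argument, no Lagrange multipliers and no differentiation. They also yield all the updates of minimal condition number, and correct an exceptional two-dimensional case of Wolkowicz's criterion for the Broyden class.

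**Keywords:** Quasi-Newton Methods, Symmetric Rank-one Update, Sizing, Condition Number, Rayleigh Quotient.

## 1 Introduction

In this paper we reprove the main results of Wolkowicz [1], which identify SR1 type updates as the optimal updates for two measures of least change.

A quasi-Newton method for minimizing a function on $\mathbb R^n$ maintains a symmetric positive definite (s.p.d.) Hessian approximation $B_c$. After a step $s$, with gradient difference $y$, it chooses a new approximation $B_+$. We call $B_+$, and also its inverse, *admissible* if it is s.p.d. and satisfies the secant equation $B_+s=y$. We write $H=B^{-1}$ and

$$a=y^tH_cy,\qquad b=y^ts,\qquad c=s^tB_cs. \tag{1.1}$$

Throughout, $n\ge2$ and $b>0$. Eigenvalues are ordered $\lambda_1\ge\dots\ge\lambda_n$, and $X\preceq Y$ means that $Y-X$ is positive semidefinite. For a matrix $A$ with positive eigenvalues, put

$$\sigma(A)=\frac{\lambda_1(A)}{\det(A)^{1/n}},\qquad \kappa(A)=\frac{\lambda_1(A)}{\lambda_n(A)}. \tag{1.2}$$

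Davidon [2] and Oren and Spedicato [3] studied optimal conditioning within parametrized families of updates. The optimally conditioned, sized SR1 updates are due to Ip and Todd [4] and Osborne and Sun [5]. Dennis and Wolkowicz [6] derived the sized BFGS and DFP updates from a measure based on the trace and determinant. Wolkowicz [1, Theorems 3.1 and 4.1] then proved that, among *all* admissible matrices, $\sigma$ selects the updates of [4, 5] and a constrained determinant selects the SR1 update. Eigenvalue measures are studied further in [7].

The proof for $\sigma$ in [1] first establishes that a minimizer exists. A subgradient condition reduces the problem to corrections of rank two, and eigenvalue formulas for the Broyden class reduce it to rank one. Corrections outside that class need a further argument, and the sizing factor is then found by differentiation. The determinant problem is treated in the same way, with extra work when the constraint qualification fails.

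We replace all of this by a direct comparison. After scaling to $B_c=I$, we write down two vectors $u,v$ such that $u^tHu=v^tHv$ for every admissible $H$. When $s$ and $y$ are not parallel, this gives

$$\sigma(H^{-1})^n\ \ge\ \frac{\lambda_1(H)}{\lambda_n(H)}\ \ge\ \frac{u^tu}{v^tv}. \tag{1.3}$$

Exactly one admissible matrix gives equality in both places, and it is the sized SR1 update. Thus the optimal value, existence and uniqueness come from a single line, and not even a scalar minimization remains.

The ingredients have precedents. The second inequality in (1.3) is a form of the Kantorovich–Wielandt inequality; see Bauer and Householder [8]. Our $u,v$ are, up to scale, the sum and difference vectors in the equality conditions of Lin and Sinnamon [9, Theorem 2.4]. Bierly, Garcia and Horn [10, Theorem 10.1] use orthogonal residuals of the same form to construct a matrix with two prescribed eigenvalues. The order property of SR1 in Section 4 is a known extremal property of Schur complements; see [11], and [12, Lemma 3.2] for a version for SR1 updates. That $\sigma^n=\kappa$ at the optimal update is observed in [1]. Our contribution is to make these ideas into direct proofs of the theorems of [1]. None of the cited results is assumed: we need only the spectral theorem and the Cauchy–Schwarz inequality.

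Section 2 constructs the two vectors. Section 3 treats $\sigma$ and Section 4 treats the determinant; these two sections are independent of each other. Section 5 deduces the results of [1] on $\kappa$. The theorems and the corollary carry the same numbers as in [1].

## 2 Two Vectors as a Test for Conditioning

In this section we find the least condition number of an admissible matrix, together with all the matrices that attain it.

The usual substitution

$$s\to B_c^{1/2}s,\qquad y\to H_c^{1/2}y,\qquad B_+\to H_c^{1/2}B_+H_c^{1/2} \tag{2.1}$$

turns $B_c$ into $I$. It preserves admissibility, the numbers $a,b,c$, the eigenvalues of $H_cB_+$, and the form of the update formulas in Sections 3 and 4. *In this section and in all proofs we therefore take $B_c=I$*, so that $a=y^ty$ and $c=s^ts$.

Since $b^2\le ac$, the numbers

$$\alpha_\pm=\frac cb\pm\Big(\frac{c^2}{b^2}-\frac ca\Big)^{1/2} \tag{2.2}$$

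are real. They have sum $2c/b$ and product $c/a$, so they are positive. Their difference $\delta=\alpha_+-\alpha_-$ is zero exactly when $s$ and $y$ are parallel. Define

$$u=\alpha_+y-s,\qquad v=s-\alpha_-y.$$

Then

$$u+v=\delta y,\qquad \alpha_-u+\alpha_+v=\delta s, \tag{2.3}$$

and the sum and product of $\alpha_\pm$ give

$$u^tv=(\alpha_++\alpha_-)b-\alpha_+\alpha_-a-c=0,\qquad (u-v)^ts=(\alpha_++\alpha_-)b-2c=0. \tag{2.4}$$

(Conversely, solving the two equations in (2.4) produces the formula (2.2).)

**Lemma 2.1** *Every s.p.d. $H$ with $Hy=s$ satisfies $\kappa(H)\ge\alpha_+/\alpha_-$. A symmetric matrix $H$ is admissible and attains this bound if and only if*

$$Hu=\alpha_-u,\qquad Hv=\alpha_+v,\qquad \alpha_-I\preceq H\preceq\alpha_+I. \tag{2.5}$$

**Proof.** If $\delta=0$, then $s=(c/b)y$ and $u=v=0$. The bound is $1$, and both conditions say that $H=(c/b)I$.

Let $\delta>0$, so that $u$ and $v$ are nonzero. The inner product of $u-v$ with the second equation in (2.3) gives $\alpha_-u^tu=\alpha_+v^tv$, by (2.4). For admissible $H$,

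$$u^tHu-v^tHv=(u-v)^tH(u+v)=\delta\,(u-v)^ts=0.$$

Therefore

$$\lambda_n(H)\,u^tu\ \le\ u^tHu\ =\ v^tHv\ \le\ \lambda_1(H)\,v^tv,$$

and so $\kappa(H)\ge u^tu/v^tv=\alpha_+/\alpha_-$.

Equality forces $Hu=\lambda_nu$ and $Hv=\lambda_1v$. By (2.3), the secant equation then reads $\lambda_nu+\lambda_1v=\alpha_-u+\alpha_+v$. Hence $\lambda_n=\alpha_-$ and $\lambda_1=\alpha_+$, which gives (2.5). Conversely, (2.5) makes $H$ s.p.d. with $\kappa(H)=\alpha_+/\alpha_-$, and $Hy=s$ follows from (2.3). □

## 3 The σ Measure

We now prove the first main result. When $ac=b^2$, the vectors $v$ and $\hat v$ below vanish, and the rank-one terms are read as zero.

**Theorem 3.1** *Let $B_c$ be s.p.d., let $b>0$, and let $\alpha_\pm$ be given by (2.2). The unique minimizer of $\sigma(H_cB_+)$ over all admissible $B_+$ is the sized SR1 update with inverse*

$$H_+=\alpha_-H_c+\frac{vv^t}{v^ty},\qquad v=s-\alpha_-H_cy. \tag{3.1}$$

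*For this update, $H_cB_+$ has the eigenvalues $1/\alpha_-$ ($n-1$ times) and $1/\alpha_+$ (once). The minimum value is $(\alpha_+/\alpha_-)^{1/n}$.*

**Proof.** For admissible $H=B^{-1}$, Lemma 2.1 gives

$$\sigma(B)^n=\prod_{i=1}^{n}\frac{\lambda_i(H)}{\lambda_n(H)}\ \ge\ \frac{\lambda_1(H)}{\lambda_n(H)}\ \ge\ \frac{\alpha_+}{\alpha_-}.$$

The first inequality is an equality exactly when $\lambda_2(H)=\dots=\lambda_n(H)$. So a symmetric $H$ is admissible and attains the bound if and only if it satisfies this condition and (2.5).

There is exactly one such matrix. If $\delta=0$, it is $\alpha_-I$. If $\delta>0$, it is the matrix that acts as $\alpha_+$ on $v$ and as $\alpha_-$ on the hyperplane $v^\perp$, which contains $u$. That is,

$$H=\alpha_-I+\delta\,\frac{vv^t}{v^tv}.$$

This is (3.1), because $v^tv=v^t(u+v)=\delta\,v^ty$. □

**Corollary 3.1** *Under the same hypotheses, let $\hat\alpha_\pm=\frac ab\pm\big(\frac{a^2}{b^2}-\frac ac\big)^{1/2}$. Then $\hat\alpha_\pm=1/\alpha_\mp$, and the unique minimizer of $\sigma(B_cH_+)$ over all admissible $B_+$ is*

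$$B_+=\hat\alpha_-B_c+\frac{\hat v\hat v^t}{\hat v^ts},\qquad \hat v=y-\hat\alpha_-B_cs. \tag{3.2}$$

*For this update, $B_cH_+$ has the eigenvalues $\alpha_+$ ($n-1$ times) and $\alpha_-$ (once). The minimum value and the extreme eigenvalues of $H_cB_+$ are the same as in Theorem 3.1.*

**Proof.** Exchange $s$ with $y$ and $B$ with $H$ in Theorem 3.1. This exchanges $a$ with $c$. Since $\alpha_+\alpha_-=c/a$, we have $\hat\alpha_\pm=(a/c)\alpha_\pm=1/\alpha_\mp$. □

## 4 The Determinant Measure for SR1

The second main result concerns the unsized SR1 update

$$S=B_c+\frac{rr^t}{b-c},\qquad r=y-B_cs.$$

It is defined when $b\ne c$, and then $Ss=y$, since $r^ts=b-c$. When $b=c$ we regard $S$ as undefined, so that it is neither s.p.d. nor a solution of any problem. This convention includes the trivial case $r=0$, where it is needed for the equivalences below.

**Theorem 4.1** *Let $B_c$ be s.p.d., let $b>0$, and consider the problems*

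$$\text{(i)}\quad\max\{\det(H_cB_+): B_+\text{ admissible},\ \lambda_1(H_cB_+)\le1\},$$

$$\text{(ii)}\quad\max\{\det(H_+B_c): B_+\text{ admissible},\ \lambda_1(H_+B_c)\le1\}.$$

*a) $S$ is the unique solution of (i) if and only if $b>a$. In that case $\lambda_1(SH_c)=1$ and (ii) is infeasible.*

*b) $S$ is the unique solution of (ii) if and only if $b>c$. In that case $\lambda_n(SH_c)=1$ and (i) is infeasible.*

*c) The following are equivalent: $b\le\min\{a,c\}$; $S$ is not s.p.d.; each of the two feasible sets is empty or contains $B_c$.*

**Proof.** With $B_c=I$, problem (i) maximizes $\det B$ over admissible $B\preceq I$, and problem (ii) minimizes $\det B$ over admissible $B\succeq I$. If $r=0$, then $a=b=c$, $S$ is undefined and $I$ is feasible for both problems, so a), b) and c) hold. Assume $r\neq0$. Then $I$ is not admissible, and

$$(a-b)+(c-b)=r^tr>0, \tag{4.1}$$

so at most one of $b>a$ and $b>c$ holds.

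*Feasibility.* Let $B$ be admissible, and let $s_i$ be the coordinates of $s$ in an orthonormal eigenbasis of $B$. Then

$$b-a=\sum_i\lambda_i(1-\lambda_i)s_i^2,\qquad b-c=\sum_i(\lambda_i-1)s_i^2.$$

Since $Bs\ne s$, some $i$ has $s_i\ne0$ and $\lambda_i\ne1$. Hence (i) can be feasible only if $b>a$, and (ii) only if $b>c$.

When defined, $S$ is the identity on $r^\perp$. By (4.1), its eigenvalue on $r$ is

$$\rho=1+\frac{r^tr}{b-c}=\frac{a-b}{b-c}.$$

If $b>a$, then $b<c$ and $0<\rho<1$, so $S$ is feasible for (i) and $\lambda_1(S)=1$. If $b>c$, then $\rho>1$, so $S$ is feasible for (ii) and $\lambda_n(S)=1$. If $b\le\min\{a,c\}$, then $S$ is undefined or $\rho\le0$. This proves everything except that $S$, when feasible, is the unique optimum.

*Optimality.* Since $r^ts\neq0$, every vector can be written as $x=z+\tau s$ with $z\perp r$. For admissible $B$ we have $(S-B)s=0$, and also $Sz=z$. Therefore

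$$x^t(S-B)x=z^t(I-B)z. \tag{4.2}$$

Thus $B\preceq I$ implies $B\preceq S$, and $B\succeq I$ implies $B\succeq S$. Finally, if $X\preceq Y$ are distinct s.p.d. matrices, then $\det X<\det Y$, because the eigenvalues of $X^{-1/2}YX^{-1/2}$ are at least $1$ and are not all $1$. □

## 5 The κ-Optimal Updates

The equality case of Lemma 2.1 already describes the admissible matrices that minimize $\kappa(H_cB_+)$. We now match that description with the formulas in [1]. Everything in this section is written in the coordinates (2.1).

Let $Q$ be the orthogonal projection onto $L=\operatorname{span}\{s,y\}$, let $P=I-Q$, and let $w=y/b-s/c$. Then $w^ts=0$ and $w^tw=(ac-b^2)/(b^2c)$. The Broyden class consists of the matrices

$$B_\phi=I-\frac{ss^t}{c}+\frac{yy^t}{b}+(1-\phi)\,c\,ww^t,\qquad\phi\in\mathbb R.$$

Put $B_Q=B_{\phi^*}-P$, where $1-\phi^*=(a-b)b/(ac-b^2)$; if $w=0$, any $\phi^*$ will do. The inverse-sized BFGS update, and the inverse of the sized DFP update, are

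$$B_{\rm BFGS}=\frac ab\Big(I-\frac{ss^t}{c}\Big)+\frac{yy^t}{b},\qquad H_{\rm DFP}=\frac cb\Big(I-\frac{yy^t}{a}\Big)+\frac{ss^t}{b}.$$

By the *four sized updates* we mean (3.1), (3.2), $B_{\rm BFGS}$ and $H_{\rm DFP}^{-1}$.

By (2.5), all κ-optimal updates leave $L$ invariant and have the same restriction $K$ to $L$, with $Ks=y$. The updates (3.1) and (3.2) are κ-optimal, by their eigenvalues. We claim that $B_Q$ and $B_{\rm BFGS}$ also restrict to $K$, and that $H_{\rm DFP}$ restricts to $K^{-1}$.

If $\dim L=1$, this follows from the secant equation. If $\dim L=2$, a symmetric operator on $L$ is determined by its trace and its value at one nonzero vector, because a singular symmetric $2\times2$ matrix with zero trace is zero. Now $B_Q$ and $B_{\rm BFGS}$ send $s$ to $y$, and their traces on $L$ are

$$1+\frac ab+\frac{a-b}{b}\qquad\text{and}\qquad\frac ab+\frac ab.$$

Both equal $2a/b=1/\alpha_-+1/\alpha_+=\operatorname{trace}K$. Likewise $H_{\rm DFP}$ sends $y$ to $s$, and its trace on $L$ is $2c/b=\alpha_-+\alpha_+=\operatorname{trace}K^{-1}$. This proves the claim.

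Reading off the action on $L^\perp$, we find that the four sized updates are, in order,

$$B_Q+\mu P,\qquad \mu=\frac1{\alpha_-},\quad\frac1{\alpha_+},\quad\frac ab,\quad\frac bc. \tag{5.1}$$

The last two values are the arithmetic and harmonic means of the first two.

**Theorem 5.1** *Let $B_c$ be s.p.d. and $b>0$. In the coordinates (2.1), the following hold.*

1. *The κ-optimal updates are exactly the matrices $B_Q+C$, where $C=PCP$ is symmetric and its eigenvalues on $L^\perp$ lie in $[1/\alpha_+,1/\alpha_-]$.*
2. *The four sized updates and their convex combinations are κ-optimal.*
3. *All these updates have largest eigenvalue $1/\alpha_-$ and smallest eigenvalue $1/\alpha_+$. The corresponding eigenvectors can be taken to be $u$ and $v$ if $ac>b^2$; otherwise the updates all equal $(b/c)I$.*
4. *The two σ-optimal updates have mean $B_{\rm BFGS}$, and their inverses have mean $H_{\rm DFP}$.*
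5. *If $L\ne\mathbb R^n$, in particular if $n\ge3$, then the Broyden class contains a κ-optimal update if and only if*
$$(a+c)b\le2ac. \tag{5.2}$$
*If $L=\mathbb R^n$, it always contains one. In either case, if (5.2) fails, then the SR1 update is s.p.d.*

**Proof.** Parts 1 to 4 follow from (2.5) and (5.1). For part 5, every $B_\phi$ is the identity on $L^\perp$, and $B_{\phi^*}=B_Q+P$. By part 1, a κ-optimal member exists if and only if $L^\perp=\{0\}$ or $\alpha_-\le1\le\alpha_+$. The latter condition is

$$(1-\alpha_-)(1-\alpha_+)=1-\frac{2c}b+\frac ca\le0,$$

which is (5.2). If (5.2) fails, then $b>2ac/(a+c)\ge\min\{a,c\}$, and Theorem 4.1 c) applies. □

Part 5 is stated in [1] without the restriction $L\ne\mathbb R^n$, but the restriction is necessary. For $B_c=I$, $s=(1,0)^t$ and $y=(2,1)^t$, condition (5.2) fails, yet $B_{\phi^*}=\begin{pmatrix}2&1\\1&3\end{pmatrix}$ is κ-optimal.
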